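# Uniform-Distribution Learnability of Noise-Stable Functions with Unknown Context-Sensitive Attribute Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jackson [1] introduced restricted context-sensitive attribute noise (RCSAN), in which the probability of flipping an attribute depends on the label and on a few attribute values. He weakly learned homogeneous linear thresholds given one known, relevant, noise-free attribute. He asked whether that attribute is needed, and about other classes and larger contexts. This paper shows that the low-degree Fourier spectrum of *every* target can be recovered in polynomial time, at a noise rate independent of the dimension. The rates and contexts are unknown and no attribute need be clean. The noise must be $k$-local: each rate reads at most $k$ attributes, and each attribute is read by at most $k$ rates. Consequently every uniformly noise-stable class, including intersections of halfspaces and polynomial threshold functions, is agnostically learnable to any fixed accuracy despite such noise at a constant rate. For linear thresholds the tolerated rate is $\Omega(1/\sqrt k)$, which for large $k$ is optimal up to a logarithmic factor. In Jackson's original model, $AC^0$ is learnable in quasipolynomial time at inverse polylogarithmic rates.

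## 1 Introduction

Under attribute noise [2], a learner sees examples with correct labels but randomly flipped input bits, and must predict well on clean inputs. Unknown, unequal flip rates are a serious obstacle in the distribution-free setting [3, 4]. Under the uniform distribution, noise that is independent of the example only shrinks each Fourier coefficient. Bshouty *et al.* [5] used this to adapt the low-degree algorithm of Linial *et al.* [6], and learned $AC^0$ under known product noise of inverse polylogarithmic rate.

The RCSAN model of Jackson [1] lets the flip rates depend on the label and on a small context of attributes. Such noise can add correlations as well as shrink them. At rate $p$ it can move each of the $n$ first-order coefficients by about $p$. The total displacement is then $p\sqrt n$, while the true coefficients have norm at most 1. Almost every example is corrupted, so even the strongest algorithms for adversarial contamination [7, 8] do not apply.

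Jackson treated the case in which the context of an attribute is the attribute itself. For homogeneous linear thresholds he obtained error roughly $1/4+\bar p^2$, where $\bar p$ is the largest average rate, by calibrating against a known noise-free attribute. He left three questions: removing that attribute, learning other classes, and handling larger contexts. We know of no later progress on them.

This paper addresses all three. The main result (Theorem 1) applies to an arbitrary target, even one with random labels. For every degree $d$, accuracy $\gamma$ and locality $k$, it gives a noise rate independent of $n$ below which the degree-$d$ part of the target can be estimated to within $\gamma$ in time $n^{O(d)}$. Hence the agnostic guarantee $\mathrm{opt}+\epsilon$ of Kalai *et al.* [9] survives unknown label-dependent noise, for halfspaces and for every other uniformly noise-stable class.

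The rate allowed by the general theorem is small, and we improve it in two cases. Linear thresholds are learnable at rate $c(\epsilon)/\sqrt k$, in time independent of $k$ (Theorem 2). In Jackson's original model, Boolean targets are learnable with restricted focus of attention at a rate polynomial in $\epsilon$ and the stability parameter (Theorem 3). For $AC^0$ at fixed accuracy, this gives a guarantee of the kind in [5] without knowledge of the noise.

Three lower bounds accompany these results. The factor $1/\sqrt k$ is nearly optimal. The number of examples in Theorem 1 must be exponential in $1/\gamma$. Finally, Jackson's bound itself cannot hold for all $\bar p<1/2$ without a clean attribute.

The algorithm rests on the fact that the positive and negative examples must fit together to form the uniform distribution. Suppose that each class has been translated by an unknown vector. The variance missing within the classes still determines the true separation of their means, up to sign. If the classes are reassembled with the wrong sign, the characteristic function at one particular frequency acquires a known phase, which we can detect. We then show that, after a suitable centering, local noise acts on the monomials of each degree as such a translation plus a small error. The degrees can therefore be repaired one at a time.

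Several ingredients have precedents. Vempala [10] used missing variance to learn convex sets from Gaussian examples. Kontonis *et al.* [11] learn a Gaussian of unknown mean truncated to an unknown set, which is the closest analog of Theorem 3. Tests at selected frequencies, and sample sizes exponential in $1/\gamma^2$, appear in work on mean-shift contamination [12, 13]. Our centering uses the classical Wick, or Appell, polynomials (see [14]).

## 2 Preliminaries

### 2.1 Fourier Transform

Let $X$ be uniform on $\{-1,1\}^n$. We write $x_S=\prod_{i\in S}x_i$, $\hat f(S)=E[f(X)X_S]$, and $f^{\le d}=\sum_{|S|\le d}\hat f(S)x_S$. For $r\ge1$, the vector $\Phi_r=(X_S)_{|S|=r}$ has mean zero and identity covariance.

The Euclidean norm is $|\cdot|$, and $\|\cdot\|_1,\|\cdot\|_2$ are norms of random variables. For a vector $u$ indexed by $r$-sets and a random vector $e$, define
$$\|u\|_{\rm loc}=\max_i\sum_{S\ni i}|u_S|,\qquad \sigma(e)=\max_{|v|=1}\|v\cdot e\|_2 .$$
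We use the fact that a matrix whose absolute row and column sums are at most $\tau$ has operator norm at most $\tau$.

For Boolean $f$, the *noise sensitivity* $NS_\delta(f)$ is the probability that $f(X)$ changes when each bit is flipped independently with probability $\delta$. With unequal rates $\delta_i\le\delta\le1/2$, this probability is $\frac12-\frac12\sum_S\hat f(S)^2\prod_{i\in S}(1-2\delta_i)$, which is at most $NS_\delta(f)$. A class is *uniformly noise-stable* if $NS_\delta(f)\to0$ as $\delta\to0$, uniformly over its members and over $n$.

### 2.2 Learning Models

A clean example is $(X,Y)$ with $Y\in\{-1,1\}$. The *target* is $f(x)=E[Y\mid X=x]$, which is arbitrary unless stated otherwise. Put $\alpha_y=\Pr[Y=y]$. Hypotheses are always evaluated on clean examples.

An RCSAN process gives each attribute $i$ a *context* $C_i\ni i$ and a flip probability $p_i(x,y)$ that depends only on $y$ and on the bits of $x$ in $C_i$. Given $(X,Y)$, the attributes are flipped independently with these probabilities, and the learner receives the result $(Z,Y)$. We write $Z^y$ for the result of applying the probabilities $p_i(X,y)$ regardless of the true label. Thus $Z=Z^Y$.

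The process is *$k$-local* if every context has at most $k$ elements and every attribute lies in at most $k$ contexts. It has *rate $p$* if $\|p_i(X,y)\|_2\le p$ for all $i$ and $y$. This holds, in particular, if no flip probability exceeds $p$. The learner knows neither the contexts nor the flip probabilities.

The 1-local processes are exactly those analyzed in [1]. There $\bar p$ denotes the maximum over $i$ of the average of the four values of $p_i$, and the least valid rate $p$ lies in $[\bar p,4\bar p]$.

A learner is *$D$-RFA* [15] if it reads at most $D$ attributes of each example. "With high probability" allows any failure probability, at a logarithmic cost in time.

We describe our algorithms in terms of exact expectations. Each is the mean of an observable quantity bounded by $O_d(n^{O(d)})$, where $d$ is the degree in use. Hoeffding's inequality therefore gives estimates within the slack in our bounds and within the stated running times. Each step uses fresh examples.

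## 3 Removing a Label-Dependent Shift

We first show that the within-class covariance determines the correlations with the label up to one sign.

**Lemma 1.** *Let $\Phi$ be a random vector with mean zero and identity covariance, and let $\chi=E[Y\Phi]$. Suppose that $V=\Phi+b_Y+e$, where $b_1,b_{-1}$ are fixed vectors and $\sigma(e)\le\eta\le1$. From the first two class-conditional moments of $V$ one can compute $\tilde\chi$ such that $|s\tilde\chi-\chi|\le4\sqrt\eta$ for some sign $s$. Moreover,*
$$\Big|E[V\mid Y=y]-b_y-\frac{y\chi}{2\alpha_y}\Big|\le\frac{\eta}{\sqrt{\alpha_y}}.\tag{1}$$

*Proof.* Since $E\Phi=0$, we have $E[\Phi\mid Y=y]=y\chi/(2\alpha_y)$. Cauchy–Schwarz now gives (1). Let $\Sigma_V=E[\mathrm{Cov}(V\mid Y)]$, and define $\Sigma_\Phi$ likewise. The law of total covariance gives
$$\chi\chi^T=4\alpha_1\alpha_{-1}(\mathrm{Id}-\Sigma_\Phi).$$
For a unit vector $u$, the number $(u^T\Sigma_Vu)^{1/2}$ is the $L^2$ distance from $u\cdot V$ to the functions of $Y$. It is within $\eta$ of the corresponding distance for $u\cdot\Phi$, which is at most 1. So $4\alpha_1\alpha_{-1}(\mathrm{Id}-\Sigma_V)$ is within $3\eta$ of $\chi\chi^T$ in operator norm. Let $M$ be a symmetric estimate of this matrix that is within $4\eta$ of $\chi\chi^T$.

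Take the top eigenvalue $\lambda$ of $M$ with unit eigenvector $v$, and set $\tilde\chi=\sqrt{\max(\lambda,0)}\,v$. By Weyl's inequality $\|M-\tilde\chi\tilde\chi^T\|\le4\eta$, so $\|\tilde\chi\tilde\chi^T-\chi\chi^T\|\le8\eta$. The last matrix is the symmetric part of $(\tilde\chi-\chi)(\tilde\chi+\chi)^T$, and so has norm at least $|\tilde\chi-\chi|\,|\tilde\chi+\chi|/2$. One of the two factors is therefore at most $4\sqrt\eta$. □

Second moments cannot supply the sign. The next lemma finds it for a nearly Gaussian scalar, with no assumption on how the label is generated.

**Lemma 2.** *Let $\alpha_1,\alpha_{-1}\ge\kappa$. Let $G$ have mean 0 and variance 1, with $|E[YG]|\ge\beta$ and*
$$|Ee^{\mathrm i\theta G}-e^{-\theta^2/2}|\le\delta(1+|\theta|)\quad\text{for all real }\theta.$$
*Suppose that $U=G+c_Y+e$, where $c_1,c_{-1}$ are constants and $\|e\|_2\le\delta$. If $\delta\le\exp(-C/(\beta\kappa)^2)$ for a large absolute constant $C$, then the sign of $E[YG]$ can be found by estimating $O(1)$ expectations over $(U,Y)$ to accuracy $\mathrm{poly}(\delta)$.*

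*Proof.* Let $s^*$ be the desired sign. Lemma 1 gives a number $a$ within $4\sqrt\delta$ of $|E[YG]|$. For $s=\pm1$, form the observable variable
$$U_s=U-E[U\mid Y]+\frac{sYa}{2\alpha_Y}.$$
By (1), $\|U_{s^*}-G\|_2=O(\sqrt\delta/\kappa)$. Choose
$$\theta=2\pi\alpha_1\alpha_{-1}/a\le\pi/\beta .$$
Then $Ee^{\mathrm i\theta U_{s^*}}=e^{-\theta^2/2}+O(\sqrt\delta/(\beta\kappa))$.

At this frequency $\theta(U_s-U_{-s})=2\pi sY\alpha_{-Y}$. Because $\alpha_1+\alpha_{-1}=1$, this is congruent to $2\pi s\alpha_{-1}$ modulo $2\pi$ *for both labels*. Hence
$$Ee^{\mathrm i\theta U_{-s}}=e^{-2\pi\mathrm i s\alpha_{-1}}\,Ee^{\mathrm i\theta U_s}.$$
Since $1-\cos(2\pi\alpha_{-1})\ge8\kappa^2$, it follows that
$$E\cos(\theta U_{s^*})-E\cos(\theta U_{-s^*})\ge8\kappa^2e^{-\pi^2/(2\beta^2)}-O\Big(\frac{\sqrt\delta}{\beta\kappa}\Big)>\sqrt\delta .$$
We output the $s$ for which $E\cos(\theta U_s)$ is larger. □

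The Gaussian approximation will come from a simple case of de Jong's central limit theorem [16]. We include a quantitative proof by Stein's method.

**Lemma 3.** *If $|q|=1$ and $\|q\|_{\rm loc}\le\tau$, then $|Ee^{\mathrm i\theta q\cdot\Phi_r}-e^{-\theta^2/2}|\le(2\sqrt r+|\theta|)\tau$ for all real $\theta$.*

*Proof.* Put $G=q\cdot\Phi_r$, $D_j=\sum_{S\ni j}q_SX_S$, and $R=\frac1r\sum_jD_j^2$. Then $G=\frac1r\sum_jD_j$, $|D_j|\le\tau$ and $ER=1$. Flipping $X_j$ negates $D_j$ and subtracts $2D_j$ from $G$. Therefore
$$E[D_je^{\mathrm i\theta G}]=\tfrac12E[D_je^{\mathrm i\theta G}(1-e^{-2\mathrm i\theta D_j})],$$
which is within $\theta^2\tau ED_j^2$ of $\mathrm i\theta E[D_j^2e^{\mathrm i\theta G}]$. Summing over $j$, the function $\varphi(\theta)=Ee^{\mathrm i\theta G}$ satisfies
$$|\varphi'(\theta)+\theta\varphi(\theta)|\le|\theta|\sqrt{\mathrm{Var}\,R}+\theta^2\tau .$$

Let $w_{ij}=\sum_{S\ni i,j}|q_S|$, so that $\sum_iw_{ij}\le r\tau$. Write $D_i=P+X_jP'$ with $P,P'$ free of $X_j$. The coefficient of $X_j$ in $D_i^2$ is $2PP'$, where $|P'|\le w_{ij}$ and $EP^2\le ED_i^2$. The Poincaré and Cauchy–Schwarz inequalities give
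$$\mathrm{Var}\,R\le\frac4{r^2}\sum_j\Big(\sum_iw_{ij}\Big)\Big(\sum_iw_{ij}ED_i^2\Big)\le4r\tau^2 .$$
Integrating $(e^{\theta^2/2}\varphi)'$ from 0 completes the proof. □

We can now remove any shift that has small local norm, however large its Euclidean norm may be.

**Lemma 4.** *Let $\alpha_1,\alpha_{-1}\ge\kappa$ and $0<\gamma<1$. Put $\eta=10^{-5}\gamma^2\kappa^4$, and let $\delta\le\exp(-K/(\gamma\kappa)^2)$, where $K$ is large enough in terms of $r$. Suppose that $V=\Phi_r+b_Y+e$, where*

1. *$\|b_y\|_{\rm loc}\le\delta$ for both $y$;*
2. *$\sigma(e)\le\eta$;*
3. *for each unit vector $u$, the variable $u\cdot e$ is within $L^2$ distance $\delta+\|u\|_{\rm loc}$ of a function of $Y$.*

*If the entries of $V$ are $O_r(1)$, then $b_1$, $b_{-1}$ and $\chi=E[Y\Phi_r]$ can be estimated to Euclidean error $\gamma$ from samples of $(V,Y)$, in time $\mathrm{poly}(n^r,1/\delta)$.*

*Proof.* Compute $\tilde\chi$ by Lemma 1, and let $s^*$ be its correct sign. For $s=\pm1$ define
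$$b_y^s=E[V\mid Y=y]-\frac{sy\tilde\chi}{2\alpha_y}.\tag{2}$$
By (1), $|b_y^{s^*}-b_y|\le\omega$, where $\omega=4\sqrt\eta/\kappa\le\gamma\kappa/32$. We will output $s\tilde\chi$, $b_1^s$ and $b_{-1}^s$ for one $s$. If $|\tilde\chi|\le\gamma\kappa/4$, either choice is accurate enough. Otherwise we identify $s^*$ as follows.

By convex quadratic programming, find the point $c^s$ of the polytope $\{c:\|c\|_{\rm loc}\le\delta\}$ nearest to $b_1^s$. By condition 1, $|c^{s^*}-b_1^{s^*}|\le\omega$. If only one sign satisfies this inequality, we are done.

If both do, then $c^{-1}-c^{1}$ is within $2\omega\le|\tilde\chi|/4$ of $\tilde\chi/\alpha_1$. Let $q$ be this difference scaled to unit length. Then $q\cdot\tilde\chi\ge|\tilde\chi|/2$, and
$$\|q\|_{\rm loc}\le\frac{11\delta}{\gamma\kappa},\qquad s^*\,q\cdot\chi\ge\frac{|\tilde\chi|}2-4\sqrt\eta\ge\frac{\gamma\kappa}{16}.$$
By Lemma 3 and condition 3, Lemma 2 applies to $G=q\cdot\Phi_r$ and $U=q\cdot V$, with $\beta=\gamma\kappa/16$ and error parameter $O_r(\delta/(\gamma\kappa))$. It returns the sign of $q\cdot\chi$, which is $s^*$. □

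## 4 Local Context-Sensitive Noise

Lemma 4 cannot be applied directly to the noisy monomials $Z_S$. For example, a shift $b$ in the attributes adds $b_iX_j+b_jX_i$ to the monomial $X_iX_j$. In some directions these terms have standard deviation of order $|b|$, which can be $p\sqrt n$. We need a centering that cancels them.

### 4.1 Properties of Local Noise

We work in the commutative algebra $\mathbf R[t_1,\dots,t_n]/(t_1^2,\dots,t_n^2)$. For an element $H$, let $H_S$ be the coefficient of $\prod_{i\in S}t_i$. Let $H_r$ be the part of degree $r$, viewed also as a vector indexed by $r$-sets. Cauchy–Schwarz gives
$$|H_rH'_s|\le2^{(r+s)/2}|H_r|\,|H'_s|.\tag{3}$$
Elements with constant term 1 have inverses and logarithms, given by finite power series.

Let $\Pi(z)=\prod_i(1+t_iz_i)$, so that $\Pi(X)_r=\Phi_r$. For each label $y$ define
$$N^y=E\,\Pi(Z^y),\qquad A^y=\log N^y,\qquad W^y=(N^y)^{-1}\Pi(Z^y).$$
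The expectation is over all uniform $X$, whatever its label, so the learner cannot sample it. The coefficients of $A^y$ are cumulants, and those of $W^y$ are Wick polynomials.

**Lemma 5.** *For a $k$-local process of rate $p$ and any $r\ge1$, both $\|A_r^y\|_{\rm loc}$ and $\sigma(W_r^y-\Phi_r)^2$ are $O_r(k^{2r^2}p)$.*

*Proof.* We drop the superscript $y$. Since $\Pr[Z_i\ne X_i]\le p$, we have $|N_S|\le2|S|p$ for $S\neq\emptyset$. Hence $A_S$ and $(N^{-1})_S$ are $O_r(p)$ for $1\le|S|\le r$. For $|S|=r$ it follows that $|W_S-Z_S|=O_r(p)$, and that $D_S=W_S-X_S$ satisfies $ED_S^2=O_r(p)$.

Join two attributes when their contexts intersect. A ball of radius $r$ in this graph has at most $k^{2r}$ vertices. Suppose that $S$ is a disjoint union of nonempty sets $S',S''$ with no edge between them. The pairs $(X_i,Z_i)$ for $i\in S'$ are then independent of those for $i\in S''$. Setting $t_i=0$ for $i\notin S$ is an algebra homomorphism, and it makes $N$ factor over $S'$ and $S''$. Thus
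$$A_S=0,\qquad W_S=W_{S'}W_{S''}.$$
Each attribute lies in at most $k^{2r^2}$ connected $r$-sets, which proves the first bound.

For the second bound, note that $EW=1$, so $EW_J=0$ for all $J\ne\emptyset$. Let $S,T$ be $r$-sets, and suppose that some component $J$ of the graph induced on $S\cup T$ misses $S$. Then
$$D_T=W_JW_{T\setminus J}-X_JX_{T\setminus J}.$$
The pair $(W_J,X_J)$ has mean zero and is independent of $(W_{T\setminus J},X_{T\setminus J},D_S)$. Hence $E[D_SD_T]=0$.

So $E[D_SD_T]$ can be nonzero only if all of $T$ lies within distance $r$ of $S$. Each row of the symmetric matrix $(E[D_SD_T])$ thus has at most $(rk^{2r})^r$ nonzero entries, each of size $O_r(p)$. The operator norm of this matrix is $\sigma(W_r-\Phi_r)^2$. □

### 4.2 Learning the Spectrum

**Theorem 1.** *For every $d\ge1$ there is a constant $C_d$ with the following property. Let $0<\gamma\le1/2$ and $Q=\exp(\gamma^{-C_d})$. There is an algorithm that runs in time $Qn^{O(d)}$ and, for any target $f$, any $k$, and any unknown $k$-local process of rate $p\le k^{-2d^2}/Q$, outputs with high probability a polynomial $g$ of degree at most $d$ such that*
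$$\|g-f^{\le d}\|_2\le\gamma .$$

*Proof.* The labels are clean, so $\hat f(\emptyset)$ can be estimated directly. Let $\kappa=\gamma^2/32$. If some $\alpha_y\le2\kappa$, then $\mathrm{Var}\,f\le\gamma^2/4$ and this constant estimate suffices. We may therefore assume $\alpha_1,\alpha_{-1}\ge\kappa$.

For a large constant $K$ depending on $d$, define
$$\gamma_d=\frac\gamma{d+1},\qquad\eta_r=10^{-5}\gamma_r^2\kappa^4,\qquad\gamma_{r-1}=\frac{\eta_r}K,\qquad\delta=\exp\Big(-\frac K{(\gamma_1\kappa)^2}\Big).$$
Then $\gamma_1\ge\gamma^{O_d(1)}$. So we can choose $C_d$ such that $Q$ exceeds any fixed power of $1/\delta$.

Stage $r$, for $r=1,\dots,d$, estimates $E[Y\Phi_r]$ and both vectors $A_r^y$ to within $\gamma_r$. Let $\tilde A^y_j$ for $j<r$ be the estimates already found. Transform each noisy example $(Z,Y)$ into
$$V=\Big(\exp\Big(-\sum_{j<r}\tilde A_j^Y\Big)\,\Pi(Z)\Big)_r .$$
Each entry of $V$ has size $O_d(1)$ and takes $O_d(1)$ operations to compute.

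Put $H^y=\exp\big(\sum_{j<r}(A^y_j-\tilde A^y_j)\big)$. By (3), $|H_j^y|=O_d(\gamma_{r-1})$ for $1\le j\le r$. Since $\Pi(Z^y)=\exp(A^y)W^y$, on the event $Y=y$ we have
$$V=\Big(H^y\exp\Big(\sum_{j\ge r}A^y_j\Big)W^y\Big)_r=\Phi_r+A_r^y+e^y,$$
where
$$e^y=(W_r^y-\Phi_r)+\sum_{j=1}^{r-1}H_j^yW_{r-j}^y+H_r^y.\tag{4}$$

We verify the conditions of Lemma 4 with $b_y=A_r^y$, $e=e^Y$ and accuracy $\gamma_r$. Any two random variables satisfy $\|\xi^Y\|_2\le\|\xi^1\|_2+\|\xi^{-1}\|_2$. It therefore suffices to bound the terms of (4) for fixed $y$, without conditioning on the label.

Condition 1 follows from Lemma 5. The same lemma gives $\sigma(W_j^y-\Phi_j)\le\delta/2$, and hence $\sigma(W_j^y)\le2$, for $1\le j\le d$. By (3) and (4), $\sigma(e)\le\delta+O_d(\gamma_{r-1})\le\eta_r$. This is condition 2.

For condition 3, fix a unit vector $u$. The first term of (4) contributes at most $\delta$ over the two labels, and the last term is a function of the label. For $1\le j<r$,
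$$u\cdot(H_j^yW_{r-j}^y)=\sum_{S,T}H_S^y\,u_{S\cup T}\,W_T^y,$$
where $S$ and $T$ range over disjoint sets of sizes $j$ and $r-j$. Both sets are nonempty, so the matrix $(u_{S\cup T})$ has absolute row and column sums at most $\|u\|_{\rm loc}$. The displayed variable thus has $L^2$ norm at most $2|H_j^y|\,\|u\|_{\rm loc}$. For large $K$ these bounds sum, over $j$ and $y$, to at most $\|u\|_{\rm loc}$.

Lemma 4 now completes stage $r$. The vector $E[Y\Phi_r]$ lists the degree-$r$ coefficients of $f$, so Parseval's identity gives the theorem. □

A standard smoothing argument turns this into an agnostic learner.

**Corollary 1.** *Fix $\epsilon,\delta\in(0,1/2)$ and $k$. There is a constant $p_0>0$, independent of $n$, with the following property. Under any unknown $k$-local process of rate $p_0$, one can find in time $O_{\epsilon,\delta}(1)\cdot n^{O(\log(1/\epsilon)/\delta)}$ a randomized hypothesis $h$ that, with high probability, satisfies*
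$$\Pr[h(X)\ne Y]\le\Pr[c(X)\ne Y]+NS_\delta(c)+\epsilon$$
*for every Boolean function $c$.*

*Proof.* Let $x'$ be $x$ with each bit flipped with probability $\delta$, and let $Tf(x)=E[f(x')]$. Apply Theorem 1 with $\gamma=\epsilon/2$ and $d=\lceil\ln(2/\epsilon)/(2\delta)\rceil$. Then $\|Tg-Tf\|_2\le\gamma+(1-2\delta)^d\le\epsilon$. Define $h(x)=\mathrm{sign}(Tg(x'))$. Since $T$ is self-adjoint,
$$E[Yh]=E[Tf\cdot\mathrm{sign}(Tg)]\ge\|Tf\|_1-2\epsilon\ge E[f\,Tc]-2\epsilon .$$
Finally, $E[f\,Tc]\ge E[Yc]-\|Tc-c\|_1=E[Yc]-2NS_\delta(c)$. □

Thus every uniformly noise-stable class is agnostically learnable to any fixed accuracy, in polynomial time and at a constant noise rate. Such classes include linear thresholds, which have $NS_\delta=O(\sqrt\delta)$ [17], arbitrary functions of a fixed number of linear thresholds [18], and polynomial threshold functions of fixed degree [19].

## 5 Linear Threshold Functions

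For a linear threshold target only the first stage is needed, and there the dependence on $k$ can be sharpened.

**Lemma 6.** *Suppose that the process has rate $p$ and that each attribute lies in at most $k$ contexts, which may have any size. Let $b_y=EZ^y$. Then $\|b_y\|_{\rm loc}\le2p$ and $\sigma(Z-X-b_Y)^2\le8(p+kp^2)$.*

*Proof.* Fix $y$, and let $m_i(X)=E[Z_i^y-X_i\mid X]=-2X_ip_i(X,y)$. Then $\|m_i\|_2\le2p$ and $(b_y)_i=Em_i$, which gives the first claim.

For a unit vector $u$, the expected variance of $u\cdot Z^y$ given $X$ is at most $4p$. For each $S\ne\emptyset$, at most $k$ of the coefficients $\hat m_i(S)$ are nonzero. Hence
$$\mathrm{Var}(u\cdot m)=\sum_{S\ne\emptyset}\Big(\sum_iu_i\hat m_i(S)\Big)^2\le k\sum_iu_i^2\|m_i\|_2^2\le4kp^2 .$$
Add these two bounds and sum over the two labels. □

**Theorem 2.** *For every $\epsilon>0$ there is $c(\epsilon)>0$ such that, for all $k$ and $n$, linear threshold functions are properly learnable to error $\epsilon$ in time $O_\epsilon(1)\cdot n^{O(1)}$ despite any unknown $k$-local process of rate $c(\epsilon)/\sqrt k$.*

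*Proof.* De *et al.* [20, Theorems 7 and 10] prove the following for some $\gamma=\epsilon^{O(\log^2(1/\epsilon))}$. Given a vector within Euclidean distance $\gamma$ of the constant and first-order coefficients of a linear threshold $f$, one can find a linear threshold $\epsilon$-close to $f$ in randomized time $\mathrm{poly}(n,1/\gamma)$.

If some $\alpha_y\le\epsilon$, a constant hypothesis suffices. Otherwise apply Lemma 4 with $r=1$, $V=Z$, $\kappa=\epsilon/2$ and accuracy $\gamma/2$. By Lemma 6, its three conditions hold once $c(\epsilon)$ is small enough. This gives the first-order coefficients, and the constant coefficient is estimated directly. □

## 6 Polynomial Rates for Boolean Targets

In this section $k=1$, and $f$ is Boolean with $NS_\delta(f)\le\Gamma\sqrt\delta$ for all $\delta\le1/2$, where $\Gamma\ge1$ is known. For such targets Lemma 2 can be replaced by a test with a polynomial gap.

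By symmetry assume that $\alpha=\alpha_1\ge0.4$. Let $I$ be the indicator of $f=1$. For label 1 the noise has the form $E[Z_i^1\mid X]=\rho_iX_i+b_i$, with $|b_i|\le1-\rho_i\le2p$. Given a guess $\tilde b\in[-2p,2p]^n$ and a parameter $\delta$, put $a=b-\tilde b$ and $\lambda=1-2\delta$, and define
$$G_\delta(z)=\sum_S\lambda^{|S|}\,E\Big[I(X)\prod_{i\in S}(Z_i-\tilde b_i)\Big]\,z_S .$$
The learner can estimate each coefficient of $G_\delta$, because $I(X)$ is given by the label.

**Lemma 7.** *Suppose that $|a|\le3$ and $10p\le\delta\le1/8$. Then:*

1. *$G_\delta$ can be estimated to $L^2$ error $\delta$ by a $D$-RFA algorithm in time $n^{O(D)}$, where $D=O(\delta^{-1}\log(1/\delta))$;*
2. *$\|G_\delta-I\|_1=O(\Gamma\sqrt\delta+|a|/\sqrt\delta)$;*
3. *$\|G_\delta\|_2^2=E\big[I(X)e^{a\cdot X+|a|^2/2}\big]+O(\Gamma^{1/2}\delta^{1/4})$.*

*Proof.* The numbers $\lambda(Z_i^1-\tilde b_i)$ lie in $[-1,1]$. Round them independently to bits $Z'_i$, preserving their means. Then $X\to Z'$ is a product channel with $E[Z_i'\mid X]=\lambda(\rho_iX_i+a_i)$, and its flip probabilities lie in $[\delta/2,2\delta]$.

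The density of $Z'$ with respect to uniform is $L(z)=\prod_i(1+\lambda a_iz_i)$. Every fixed moment of $L$ is $O(1)$, since $|a|\le3$. Comparing Fourier coefficients shows that $G_\delta=gL$, where $g(z)=E[I(X)\mid Z'=z]\in[0,1]$.

The same representation holds with $\sqrt\lambda$ in place of $\lambda$, and again gives a function of $L^2$ norm $O(1)$. So the part of $G_\delta$ above degree $D$ has norm $O(\lambda^{D/2})$. This proves claim 1.

For claim 2, compare with the channel in which $a$ is replaced by 0. For each input, the two output distributions have relative entropy $O(|a|^2/\delta)$. By Pinsker's inequality, the replacement changes $G_\delta$ by $O(|a|/\sqrt\delta)$ in $L^1$. The new channel makes symmetric flips at rates at most $2\delta$, so the resulting function is within $NS_{2\delta}(f)$ of $I$ in $L^1$.

For claim 3, write
$$\|G_\delta\|_2^2=E[I(X)L(Z')]-E\big[g(Z')(1-g(Z'))L(Z')\big].$$
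Draw $X''$ from the conditional distribution of $X$ given $Z'$, independently of $X$. The pairs $(X_i,X_i'')$ are independent, have uniform marginals, and disagree with probability at most $4\delta$. Hence
$$2E[g(Z')(1-g(Z'))]=\Pr[f(X)\ne f(X'')]\le2\Gamma\sqrt\delta .$$
By Cauchy–Schwarz, the second term is $O(\Gamma^{1/2}\delta^{1/4})$.

For the first term, use $|a_i|\le4p$ to expand
$$\ln E[L(Z')\mid X]=\sum_i\ln\big(1+\lambda^2a_i(\rho_iX_i+a_i)\big)=\sum_i\lambda^2\rho_ia_iX_i+\frac{|a|^2}2+O(\delta).$$
The vector $(\lambda^2\rho_ia_i)_i$ is within $O(\delta)$ of $a$. Replacing it by $a$ changes the expectation by $O(\delta)$, by Cauchy–Schwarz and the bound $Ee^{v\cdot X}\le e^{|v|^2/2}$. □

**Theorem 3.** *There is an absolute constant $c>0$ such that Boolean functions with $NS_\delta\le\Gamma\sqrt\delta$ for all $\delta\le 1/2$ are learnable to error $\epsilon$ despite any unknown 1-local process of rate $c\,\epsilon^{16}/\Gamma^{10}$. The learner is $D$-RFA and runs in time $n^{O(D)}$, where $D=\mathrm{poly}(\Gamma/\epsilon)$.*

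*Proof.* Put $p=c\,\epsilon^{16}/\Gamma^{10}$ and $\delta_1=10p$. Let $\mu=E[X\mid Y=1]$, so that $|\mu|\le1/(2\alpha)\le1.25$.

Lemmas 1 and 6 and formula (2) give two guesses for $b$. One is within $\omega=O(p^{1/4})$ of $b$, and the other is within $\omega$ of $b+2\mu$. Discard a guess if it is farther than $\omega$ from $[-2p,2p]^n$, and otherwise project it onto that cube. The correct guess survives and has $|a|=O(\omega)$. The other, if it survives, has $|a+2\mu|=O(\omega)$.

Among the survivors, choose the one with the smaller estimate of $\|G_{\delta_1}\|_2^2$. We claim that it satisfies
$$|a|^2=O(\xi),\qquad\text{where }\xi=\Gamma^{1/2}p^{1/4}.\tag{5}$$
For the correct guess this is clear, and by Lemma 7 its estimate is $\alpha+O(\xi)$.

For the other guess, let $w=a\cdot X+|a|^2/2$. Then $E[Iw]=\frac\alpha2\,a\cdot(a+2\mu)=O(\omega)$, so its estimate is
$$\alpha+E[I\,(e^w-1-w)]+O(\xi).$$
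If $|a|<\sqrt p$, then (5) holds already. Otherwise $\max_i|a_i|/|a|\le4\sqrt p$, and the Berry–Esseen theorem gives $\Pr[|w|\le|a|/10]\le0.2$. Since $\alpha\ge0.4$, the middle term is then $\Omega(|a|^2)$. So this guess can be chosen only if (5) holds.

Now let $\delta_2=c_2\epsilon^2/\Gamma^2$. Estimate $G_{\delta_2}$ using the chosen guess, and predict 1 where the estimate exceeds $1/2$. By Lemma 7 and (5), the error is
$$O\big(\delta_2+\Gamma\sqrt{\delta_2}+\sqrt{\xi/\delta_2}\big)=O\big(\sqrt{c_2}+c^{1/8}/\sqrt{c_2}\big)\,\epsilon .$$
Choose first $c_2$ and then $c$ sufficiently small. □

A circuit of size $s$ and fixed depth $t$ has average sensitivity $O(\log s)^{t-1}$ [21]. Noise sensitivity is at most $\delta$ times average sensitivity, and at most 1, so such a circuit has $\Gamma=O(\log s)^{(t-1)/2}$. Thus $AC^0$ is learnable to any inverse polylogarithmic error in quasipolynomial time, despite unknown label-dependent noise of inverse polylogarithmic rate.

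## 7 Lower Bounds

We first show that the rate in Theorem 2 cannot be improved by more than $O(\sqrt{\log n})$ with polynomially many examples, once $k$ exceeds a multiple of $\log^3n$.

**Theorem 4.** *There is a constant $C$ such that the following holds whenever $m\ge n\ge2$ and $C\ln^3m\le k\le n$. Some $k$-local process, with all flip probabilities $O(\sqrt{(\ln m)/k})$, prevents every learner that uses $m$ examples from achieving error below $1/2$ with probability $2/3$ on all linear thresholds.*

*Proof.* Let $\ell=\ln m$ and choose an odd $N\in[k/4,k/2]$. The two targets are the majority of the first $N$ attributes and its negation. Put
$$\Delta=\lceil2\sqrt{N\ell}\rceil,\qquad M=(N+1)/2+\Delta,\qquad p=8\Delta/M\le1/2 .$$
Let $H$ count the ones among these attributes. By Hoeffding's inequality, $M-2\Delta\le H<M$ except with probability $2m^{-4}$.

Suppose at first that the noise may use a shared random number. Draw $M$ independent uniform points in $[0,1]$, and let $B$ be the $(H+1)$st smallest, with $B=1$ if $H\ge M$. Flip each of the $H$ ones with probability
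$$\varrho=\max\{0,\,1-(1-p)/B\}\le p .$$

Given $H<M$ and $B$, the $H$ smaller points are distributed as independent uniform points in $[0,B]$. The number of surviving ones can therefore be coupled to equal $\min(H,T)$, where $T$ counts all the points below $1-p$. The variable $T$ is independent of the example. Also $M-T$ is binomial with mean $8\Delta$, so $T\le M-2\Delta$ except with probability $m^{-4}$.

Given the label, the $N$ noisy attributes are exchangeable. Hence, for either target, a noisy example is within total variation $3m^{-4}$ of one fixed distribution.

It remains to obtain the shared number from the instance. Take $t=\lceil5\log_2m\rceil$ disjoint blocks of $\lceil3\ell/p\rceil$ further attributes, and flip these attributes with probability $p$. They number $O(\sqrt k\,\ell^{3/2})\le k/2$. Read the parities of the clean blocks as the binary digits of $u\in[0,1)$, and let $\varrho$ be the $u$-quantile of its conditional distribution given $H$. This process is $k$-local.

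The quantile function is monotone, so discretizing $u$ changes $\varrho$ by at most $2^{-t}$ on average. This changes the distribution of an example by at most $N2^{-t}\le m^{-4}$. Given its noisy block, each parity has bias at most $(1-2p)^{3\ell/p}\le m^{-6}$. So $u$ is within $tm^{-6}$ of being independent of the noisy blocks.

The two targets thus give samples of size $m$ at total variation distance $O(m^{-3})$. The errors of any hypothesis on the two targets sum to 1. □

Next, the exponential dependence on accuracy in the running time of Theorem 1 is necessary, even for $d=k=1$ and vanishing noise.

**Theorem 5.** *Let $n$ be odd and $\epsilon$ sufficiently small. Under unknown 1-local noise of rate $\epsilon/\sqrt n$, estimating $f^{\le1}$ to within $\epsilon/4$ requires $e^{\Omega(1/\epsilon^2)}$ examples. So does agnostically learning linear thresholds to error $\mathrm{opt}+\epsilon/5$.*

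*Proof.* Put $\beta=\epsilon/\sqrt n$, $\rho=1/(1+\beta)$ and $T=\epsilon^{-2}$. For complex $w$ let $h_w(x)=\prod_j(1+w\beta x_j)$, so that $\|h_w\|_2\le e^{|w|^2\epsilon^2/2}$. Define
$$G=\int_0^T\frac{\mathrm{Im}\,h_{\mathrm it}}{\sinh(\pi t/2)}\,dt .$$
For $0\le t\le T$ we have
$$|\mathrm{Im}\,h_{\mathrm it}|\le e^{t/2}\,t\beta\Big|\sum_jx_j\Big|,\qquad\Big\|\mathrm{Im}\,h_{\mathrm it}-t\beta\sum_jx_j\Big\|_2\le(t\epsilon)^3e^{t/2}.$$
Let the target $f$ be $G$ clipped to $[-1,1]$. The first bound and Hoeffding's inequality give $\|f-G\|_2=e^{-\Omega(T)}$. The second bound, with $\int_0^\infty t/\sinh(\pi t/2)\,dt=1$, gives $\|f-\beta\sum_jx_j\|_2=O(\epsilon^3)$. In particular, $f$ has correlation at least $\epsilon/2$ with majority.

On label $y$, flip each attribute equal to $y$ with probability $\rho\beta$. This channel $K_y$ maps the complex density $h_w$ to $h_{\rho(w-y)}$. Writing $H(w)=h_{\rho w}$, we get
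$$K_1(1+G)-K_{-1}(1-G)=H(-1)-H(1)+\mathrm{p.v.}\!\int_{-T}^T\frac{H(\mathrm it-1)+H(\mathrm it+1)}{2\mathrm i\sinh(\pi t/2)}\,dt .$$

Integrate $H(w)/(2\mathrm i\cos(\pi w/2))$ counterclockwise around the rectangle with corners $\pm1\pm\mathrm iT$, taking principal values at $\pm1$. The half-residues there total $H(-1)-H(1)$, and the vertical sides give minus the displayed integral. So the right-hand side above equals the integral along the horizontal sides. That integral has $L^2$ norm $O(e^{T/2-\pi T/2})$.

The noisy example is therefore within total variation $e^{-\Omega(T)}$ of one whose label is an independent fair bit. The same distribution approximates the noisy examples for target $-f$ with the two channels exchanged. A learner for either task in the theorem would distinguish $f$ from $-f$. □

Finally, the clean attribute in [1] cannot be dropped at large rates. At $\bar p=1/4$, the bound proved there is about $5/16$.

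**Theorem 6.** *Under unknown 1-local noise with $\bar p=1/4$, every learner has expected error at least $\frac12-\frac1{2\sqrt n}$ on one of the targets $x_1,\dots,x_n$.*

*Proof.* For target $x_j$, flip attribute $j$ with probability $1/4$. Flip every other attribute with probability $1/2$ when it differs from the label, and otherwise leave it alone. Given the label, the noisy attributes agree with it independently with probability $3/4$, whatever $j$ is. So the distribution of the hypothesis $h$ does not depend on $j$. By Parseval's identity and Cauchy–Schwarz, the average of $\hat h(\{j\})$ over $j$ is at most $1/\sqrt n$. □

## 8 Further Work

Our results bound the number of contexts in which an attribute may appear, a restriction that the description of $k$-RCSAN in [1] does not impose. An attribute that is read by many rates can add enough variance to hide the deficit used in Lemma 1. Does Theorem 1 hold for contexts of constant size without this restriction?

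Theorem 5 explains the exponential sample size in Theorem 1, but not the exponentially small noise rate. Can the rate be polynomial in $\gamma$, $1/d$ and $1/k$? This would extend the $AC^0$ result to larger contexts.

For 1-local noise, linear thresholds can be learned with constant advantage when $\bar p$ is below an absolute constant, and cannot when $\bar p=1/4$. Is $1/4$ the true threshold?
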